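# ON THE NUMBER OF POLYNOMIAL ZEROS OF THE 3-j AND 6-j COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

There are about $J^4/8$ Wigner 3-j coefficients with $j_1+j_2+j_3=J$, and for odd $J$ about $3J^2/4$ of them vanish by symmetry. We show that, for all $J$ outside a set of density zero, the number of the remaining zeros lies between $J/9$ and $J^{6/5+\varepsilon}$. Under the Riemann hypothesis $6/5$ can be replaced by $1$, which is best possible. Among the 6-j coefficients with largest triad sum $J$, whose number has order $J^5$, at most $J^{31/10+\varepsilon}$ vanish, again outside a set of $J$ of density zero. Weaker power savings are obtained for every $J$.

## INTRODUCTION

Regge[1] identified the 3-j coefficients satisfying the selection rules with the $3\times3$ arrays $R$ of non-negative integers whose rows and columns all have sum $J=j_1+j_2+j_3$. The coefficient vanishes if $J$ is odd and two rows or two columns of $R$ agree. These are the *trivial* zeros (see Donley[2]), and there are $3J^2/4+O(J)$ of them for each odd $J$. The other zeros are called non-trivial or polynomial, and the least entry of $R$ is their *degree*. The 6-j coefficient has polynomial zeros as well.

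Srinivasa Rao and Rajeswari[3] expressed the zeros of degree $n$ of both coefficients through terminating hypergeometric series. They pointed out that the resulting Diophantine equations become more complicated as $n$ grows. For the 3-j coefficient, degree one was solved by Brudno[4] and degree two by Louck and Stein[5]. Further families were found by Raynal *et al.*[6] and Heim *et al.*[7]. These works construct zeros. We ask how many there are when all degrees are taken together, and whether symmetry accounts for most of them. We know of no earlier upper bound that saves a power of $J$.

Let $Z_3(J)$ be the number of non-trivial zeros of the 3-j coefficient with line sum $J$. Let $Z_6(J)$ be the number of vanishing 6-j coefficients which satisfy the selection rules and have largest triad sum $J$. "Almost all" means all positive integers outside a set of density zero.

Call $\theta\in(0,1)$ *admissible* if, for some $c>0$ and almost all $y$, the interval $[y,y+y^\theta]$ contains at least $cy^\theta/\log y$ primes.

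**Theorem 1.** *Let $\theta\le1/4$ be admissible and $\varepsilon>0$. For almost all $J$,*
$$J/9<Z_3(J)<J^{1+4\theta+\varepsilon}.$$

**Theorem 2.** *Under the same assumptions, $Z_6(J)<J^{3+2\theta+\varepsilon}$ for almost all $J$.*

**Theorem 3.** *For every $J\ge1$, $Z_3(J)\ll_\varepsilon J^{3.05+\varepsilon}$ and $Z_6(J)\ll_\varepsilon J^{4.05+\varepsilon}$.*

By Huxley[8], every $\theta>1/6$ is admissible. This already shows that, along almost all odd $J$, the proportion of zeros of the 3-j coefficient which are trivial tends to one. Jia[9] gives admissible values arbitrarily close to $1/20$; Theorem 1.1 of Li[10] states the required lower bound with the slightly smaller exponent $2/43$. The exponents $6/5$ and $31/10$ follow.

Under the Riemann hypothesis every $\theta>0$ is admissible (Selberg[11]), so that $Z_3(J)=J^{1+o(1)}$ for almost all $J$. A proof of that hypothesis has recently been reported (see [12]). We have not examined it, and we retain the hypothesis wherever it is used.

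The proofs rest on congruences modulo primes close to $J/m$, whose degree does not depend on the degree of the zero. Reduction modulo a nearby prime was used for a different problem by von zur Gathen and Roche[13]. We combine many such congruences through an auxiliary polynomial with multiplicities, in the manner of Coppersmith[14] and Guruswami *et al.*[15]; compare also Walsh[16]. This confines the 3-j zeros to surfaces. Surfaces of large degree have few integer points by Binyamini *et al.*[17], and those of small degree are treated by an argument based on Gosper's equation[18].

## CLOSED FORM EXPRESSIONS AND CONGRUENCES

Write $[x]_z=x(x-1)\cdots(x-z+1)$. For an array $R$ put
$$a_1=R_{11},\quad a_2=R_{22},\quad b_1=R_{12},\quad b_2=R_{21}.$$
These are coordinates on the arrays of line sum $J$, and $R_{33}=a_1+a_2+b_1+b_2-J$. Define
$$P_k=\sum_{z=0}^k(-1)^z\binom kz[a_1]_z[a_2]_z[b_1]_{k-z}[b_2]_{k-z}.\qquad\ldots(1)$$

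Up to a non-zero factor, the 3-j coefficient is[1,3]
$$S(R)=\sum_{(n_\sigma)}\ \prod_{\sigma\in S_3}\frac{(\operatorname{sgn}\sigma)^{n_\sigma}}{n_\sigma!}=\pm\frac{P_n}{n!\,a_1!\,a_2!\,b_1!\,b_2!},\qquad n=R_{33}.\qquad\ldots(2)$$
The sum runs over the expressions of $R$ as a combination of the six permutation matrices with non-negative integer coefficients $n_\sigma$. The second form results on taking the coefficient of the identity matrix as $z$.

Suppose $n,k\ge0$ and $a_1+a_2+b_1+b_2=n+k-1$, and put $u=a_1+b_1$, $v=a_1+b_2$. Sheppard's transformation of a terminating ${}_3F_2(1)$ ([19], Corollary 3.3.4) gives
$$P_n=[u]_n[v]_n\ {}_3F_2(-n,-k,-a_1;-u,-v;1).$$
The series is symmetric in $n$ and $k$. On this hyperplane we therefore have the identity of integer polynomials
$$P_n=[u-k]_{n-k}[v-k]_{n-k}\,P_k\qquad(n\ge k),\qquad\ldots(3)$$
and the same identity with $n,k$ interchanged when $n<k$.

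**Lemma 1.** *Let $m$ be $1$ or a prime, let $p$ be a prime large in terms of $m$, and let $k=J+1-mp\ge0$. Suppose that $S(R)=0$ and that the array $\lfloor R/p\rfloor$ has all line sums $m-1$. Then $P_k(R)\equiv0\pmod p$.*

PROOF: First let $m=1$, so that all entries are below $p$. Here $p$ may be any prime, and we assume only that $S(R)\equiv0\pmod p$. By (2), $P_n\equiv0$. If $n<k$, then $P_k$ is congruent to a multiple of $P_n$. If $n\ge k$, the factors of $[u-k]_{n-k}$ lie between $R_{23}+1$ and $p-1-R_{13}$, so they are prime to $p$. The same holds for $v$. In both cases $P_k\equiv0$.

Since $P_0=1$, this shows that $S(R)\ne0$ whenever $J+1$ is prime. That fact is known, being a case of a theorem of Glynn[20].

For prime $m$ write $R=pT+R'$ with $T=\lfloor R/p\rfloor$. In (2) write $n_\sigma=pt_\sigma+n'_\sigma$ with $0\le n_\sigma'<p$. The array with coefficients $t_\sigma$ is entrywise at most $T$. Hence $\sum t_\sigma\le m-1$, with equality exactly when $(t_\sigma)$ expresses $T$ and $(n'_\sigma)$ expresses $R'$. Every such pair of expressions occurs. Wilson's theorem gives $n_\sigma!/(-p)^{t_\sigma}\equiv t_\sigma!\,n'_\sigma!$, and so
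$$(-p)^{m-1}S(R)\equiv S(T)S(R')\pmod p.$$
As $m$ is prime, $S(T)$ is one of finitely many non-zero rationals, and is a $p$-adic unit for large $p$. Thus $S(R')\equiv0$, and the first case gives $P_k(R)\equiv P_k(R')\equiv0$. ∎

We also need a symmetry of $P_k$. *On arrays with line sum $k-1$, permutations of rows or columns and transposition change $P_k$ at most by a sign.* For transposition this is clear, so it suffices to treat columns. Let $\Phi_i(s_1,s_2,s_3)$ be the coefficient of $\zeta^k$ in $F_i=\prod_j(1+s_j\zeta)^{R_{ij}}$. Since
$$\sum_j\partial F_i/\partial s_j=\zeta\,(k-1-\zeta\partial_\zeta)F_i,$$
$\Phi_i$ is invariant under translation by $(1,1,1)$. It is therefore a binary form on the quotient plane. Setting $s_3=0$ shows that $P_k$ is a constant multiple of the apolar invariant of $\Phi_1$ and $\Phi_2$. A permutation of columns acts on the plane with determinant $\pm1$, which proves the assertion.

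For the 6-j coefficient, let $\alpha_1,\dots,\alpha_4$ be the triad sums and $\beta_1,\beta_2,\beta_3$ the sums of pairs of columns, as in [3]. At the cost of a factor $4$ in the count, take $\alpha_4=J$ to be the largest triad sum. The six integers $x_j=\beta_j-J$ and $y_j=J-\alpha_j$ $(j=1,2,3)$ are non-negative, have sum $J$, and determine the coefficient. Up to a non-zero factor it equals
$$w(x,y)=\sum_{i=0}^{\min x_j}\frac{(-1)^i(J+1+i)!}{i!\prod_j(x_j-i)!\,(y_j+i)!}.\qquad\ldots(4)$$
Define a polynomial in the five coordinates $x_1,x_2,x_3,y_1,y_2$ by
$$Q_k=\sum_{i=0}^k\binom ki\prod_{j=1}^3[x_j]_i\,[y_j+k]_{k-i},\qquad\ldots(5)$$
where $y_3$ is replaced by $-k-2-x_1-x_2-x_3-y_1-y_2$.

**Lemma 2.** *Let $m$ be prime, let $p$ be a prime large in terms of $m$, and let $k=mp-J-2\ge0$. Suppose that $w(x,y)=0$ and that the six numbers $X_j=\lfloor x_j/p\rfloor$, $Y_j=\lfloor y_j/p\rfloor$ have sum $m-1$. Then $Q_k(x,y)\equiv0\pmod p$.*

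PROOF: Let $x',y',i'$ denote least non-negative residues modulo $p$. The sum of the $x_j'$ and $y_j'$ is $J'=p-2-k$. Each term of (4) is $\pm(J+1+i)$ times a multinomial coefficient. The residues of its seven lower arguments have sum $J'+i'+p(A-B)$, where $A$ counts the $j$ with $x_j'<i'$ and $B$ those with $y_j'+i'\ge p$.

If $B>0$ then $A=3$, because $J'<p$. Thus $A\ge B$, and this sum is less than $p$ only when $J'+i'<p$ and $A=B=0$. Lucas' theorem now gives
$$w(x,y)\equiv w(x',y')\sum_{I=0}^{\min X_j}\frac{(-1)^I(m-1+I)!}{I!\prod_j(X_j-I)!\,(Y_j+I)!}\pmod p.$$
In the last sum the term $I=0$ is prime to $m$ and the others are divisible by $m$. The sum is therefore a non-zero integer bounded in terms of $m$, and $w(x',y')\equiv0$.

Multiply $w(x',y')$ by $\prod_jx_j'!\,(y_j'+k)!/(J'+1)!$. The terms with $i>k$ are divisible by $p$. Since $J'+2\equiv-k$, the others reduce to (5). ∎

**Lemma 3.** *For $p>k\ge1$, the polynomials $P_k$ and $Q_k$ are irreducible over $\overline{\mathbb F}_p$, of degrees $2k$ and $3k$.*

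PROOF: The leading form is $L^k$, where respectively
$$L=b_1b_2-a_1a_2,\qquad L=x_1x_2x_3-y_1y_2(x_1+x_2+x_3+y_1+y_2).$$
Both are irreducible, being linear in one variable with coprime coefficients. Put $(u,v)=(a_1,b_1)$, respectively $(x_1,y_1+k)$. In the remaining variables $L$ has degree $e=1$, respectively $2$. Its part of that degree is linear in $(u,v)$, and the coefficients $A,B$ of $u,v$ are non-proportional forms.

A factor $f$ has leading form $L^l$, up to a constant. Consider the coefficients in $f$ of the monomials of degree $el$ in the remaining variables. They are polynomials in $(u,v)$ of degree at most $l$, whose parts of degree $l$ are the coefficients of $(uA+vB)^l$. These parts span all binary forms of degree $l$. The coefficients therefore generate an ideal of colength at most $l(l+1)/2$, and $f$ vanishes identically above at most that many points $(u,v)$.

The whole polynomial vanishes identically above the $k(k+1)/2$ integer points with $u,v\ge0$ and $u+v<k$. A factorization with $l+l'=k$ thus requires $l(l+1)+l'(l'+1)\ge k(k+1)$, whence $ll'=0$. ∎

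## AUXILIARY POLYNOMIALS

We first show that the conditions on integer parts in Lemmas 1 and 2 can always be met.

**Lemma 4.** *Given $d$ and $C$, there are $\eta_0>0$ and finitely many finite sets $\mathcal M$ of primes, each with $\sum_{m\in\mathcal M}1/m\ge C$, having the following property. For every $J$ and $r\in[0,J]^d$, one of these sets satisfies*
$$\bigl|\lfloor r_i/p\rfloor-(m-1)r_i/J\bigr|<1/6\qquad(1\le i\le d)\qquad\ldots(6)$$
*whenever $m\in\mathcal M$, $|mp/J-1|<\eta_0$ and $mp>\max r_i$.*

PROOF: Fix $\xi\in[0,1]^d$, and let the closure of $\mathbb Z\xi$ in $\mathbb R^d/\mathbb Z^d$ have $q$ components. By Vinogradov's theorem[21], irrational multiples of the primes in a reduced residue class are uniformly distributed modulo one. By Weyl's criterion, $(m-1)\xi$ is then uniformly distributed in the identity component as $m$ runs over the primes $\equiv1\pmod q$.

We may therefore choose a finite set $\mathcal M$, with $\sum1/m\ge C$, for which each $(m-1)\xi$ is as close as we please to an integer vector $T$. Arrange that $|T_i-(m-1)\xi_i|<1/12$, and that $T_i<m\xi_i<T_i+1$ whenever $0<\xi_i<1$. For $\xi_i=0$ or $1$ we have $T_i=0$ or $m-1$.

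If $r/J$ is near $\xi$, $mp/J$ is near $1$ and $mp>\max r_i$, then $r_i/p$ is near $m\xi_i$ and lies in $[0,m)$. Its integer part is therefore $T_i$, and (6) holds. Compactness of $[0,1]^d$ completes the proof. ∎

Fix an admissible $\theta$ and $\eta>0$ with $\theta+4\eta<1$. Put
$$K_i=J^{\theta+i\eta},\qquad D=K_4.$$
Given $m$, write $k(y)=J+1-my$ in the 3-j case and $k(y)=my-J-2$ in the 6-j case.

**Lemma 5.** *For each fixed $m\ge1$, almost all $J$, and $i=1,3$,*
$$\sum_{K_i<k(p)\le K_{i+1}}\frac{\log p}{k(p)}\ge\frac{c\eta\log J}{3m}.$$
*This holds for all large $J$ if the condition defining admissibility holds for all large $y$.*

PROOF: Give weight $1/k(y)$ to each integer $y$ with $2K_i<k(y)\le K_{i+1}/2$. The total weight is asymptotic to $\eta(\log J)/m$. Summed over $N<J\le2N$, the weight of a fixed $y$ is $O(\log N)$, and only $o(N)$ of the relevant $y$ are exceptional. So for almost all $J$ the exceptional $y$ have total weight $o(\log J)$.

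Every other $y$ supplies at least $cy^\theta/\log y$ primes in $[y,y+y^\theta]$. These satisfy $K_i<k(p)\le2k(y)\le K_{i+1}$. Each prime is supplied at most $p^\theta+1$ times, and $p\sim y\sim J/m$. The inequality follows. ∎

**Lemma 6.** *Let $\nu=4$ or $5$. Let $f\in\mathbb Z[X_1,\dots,X_\nu]$ be zero, or primitive and irreducible of degree $\delta\ge1$. For each $p$ in a finite set of primes, let $G_p$ be an integer polynomial of degree $g_p$ whose reduction modulo $p$ is irreducible of the same degree. If $f\ne0$, assume $g_p>\delta$. Suppose that $J\ge2$ and*
$$\Lambda=\sum_p(\log p)/g_p\ge C_1\log J,$$
*where $C_1$ is a suitable absolute constant. Then some integer polynomial $F$ of degree $O(\max g_p)$, not a multiple of $f$, vanishes at every integer point of $[0,J]^\nu$ at which $f=0$ and $G_p\equiv0\pmod p$ for all these $p$.*

PROOF: Homogenize, and let $A=\mathbb Z[X_0,\dots,X_\nu]/(f)$. Let $r$ be the rank of its graded piece $A_t$, where $t\ge2\max g_p$. Let $h_p$ be the largest dimension of a graded piece of $A/(p,G_p)$ in degree at most $t$.

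If $f\neq0$, then $f$ and $G_p$ are coprime modulo $p$. Thus $A/(p,G_p)$ has Hilbert series $(1-s^\delta)(1-s^{g_p})/(1-s)^{\nu+1}$, so $h_p\ll\delta g_pt^{\nu-2}$, while $r\gg\delta t^{\nu-1}$. If $f=0$, then $h_p\ll g_pt^{\nu-1}$ and $r\gg t^\nu$. In both cases $h_p\le c_1g_pr/t$ with an absolute $c_1\ge1$.

Take $\tau=1/(4c_1)$, $t=\lceil\max g_p/\tau\rceil$ and $e_p=\lfloor\tau t/g_p\rfloor$. Filtering by the elements $p^iG_p^j$ with $i+j<e_p$ shows that the degree $t$ piece of $A/(p,G_p)^{e_p}$ has at most $p^{e_p^2h_p}$ elements. The product of these orders is at most $\exp(\tau tr\Lambda/4)$.

Choose $r$ monomials of degree $t$ which are linearly independent modulo $f$. By the pigeonhole principle, some non-zero integer combination $F$ of them lies in all the ideals $(p,G_p)^{e_p}$ of $A$ and has coefficients at most $\exp(\tau t\Lambda/4)$ in modulus. At any point in question, $F$ is divisible by
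$$\prod_pp^{e_p}\ge\exp(\tau t\Lambda/2),$$
whereas $|F|\le(1+\nu J)^t\exp(\tau t\Lambda/4)$. For $C_1$ large, this forces $F=0$ at the point. ∎

**Proposition.** *For almost all $J$, the zeros of $S(R)$ with all entries at most $J-D$ lie on an algebraic set in $\mathbb A^4$, defined over $\mathbb Q$, of pure codimension two and degree $O(D^2)$. The same holds for the zeros of $w(x,y)$ in $\mathbb A^5$. Both statements hold for all large $J$ if the condition defining admissibility holds for all large $y$.*

PROOF: Apply Lemma 4, with $C=9C_1/(c\eta)$, to the nine entries of $R$ or to the six numbers $x_j,y_j$. This divides the zeros into boundedly many classes, one for each $\mathcal M$. Fix a class.

If $m\in\mathcal M$ and $0<k(p)\le D$, then $mp$ exceeds every entry, and (6) applies for large $J$. Consequently any three or six entries with sum $J$ have integer parts with sum $m-1$. By Lemma 1 or 2, the whole class satisfies $G_p\equiv0\pmod p$, where $G_p=P_{k(p)}$ or $Q_{k(p)}$. Different $m$ give different primes, since $p\sim J/m$. By Lemmas 3 and 5, each of the ranges $K_1<k(p)\le K_2$ and $K_3<k(p)\le K_4$ has $\Lambda\ge C_1\log J$.

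Lemma 6, with $f=0$ and the first range, places the class on a hypersurface of degree $O(K_2)$. Each irreducible factor $f$ of its equation has degree less than $K_3$. Apply Lemma 6 again, to each such $f$ with the second range. Bézout's theorem bounds the total degree by $O(K_2K_4)$. ∎

## SURFACES OF SMALL DEGREE

Let $X_k$ be the hypersurface $P_k=0$ in the space of arrays over $\overline{\mathbb F}_p$ with line sum $k-1$. We have seen that it is invariant under permutations of rows and columns and under transposition.

**Lemma 7.** *For every $\delta$ there is an $n_0$ with the following property. Let $k>n_0$ and $p>k^2$, and let $W\subset X_k$ be an irreducible surface of degree at most $\delta$. Then one of the following holds on $W$:*

(a) *some entry is constant, with value in $\{1,\dots,n_0\}$;*

(b) *$k$ is odd and two rows or two columns agree;*

(c) *some row or column is constant and belongs to the set $\Delta$ of triples of non-negative integers with sum $k-1$.*

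PROOF: Call a row or column *free* if two of its entries are algebraically independent on $W$. By symmetry there are two cases.

*Case 1: rows 1 and 2 are not free.* Then $W=C\times C'$, where $C$ and $C'$ are irreducible curves in the planes $(a_1,b_1)$ and $(b_2,a_2)$.

Suppose that an entry of these rows is constant. By symmetry we may take it to be $a_1$. The coefficient of $b_1^k$ in (1) gives $[b_2]_k=0$ on $C'$, and then the coefficient of $a_2^k$ gives $[a_1]_k=0$. So $a_1$ and $b_2$ are constants in $\{0,\dots,k-1\}$. The products $[b_1]_{k-z}[a_2]_z$ are linearly independent on $W$, so $[a_1]_z[b_2]_{k-z}=0$ for all $z$. Taking $z=a_1$ gives $a_1+b_2<k$, which is (c).

Now let all six entries be non-constant. The part of $P_k$ of degree $k$ in $(a_1,b_1)$ is
$$H(\lambda,\mu)=\sum_z(-1)^z\binom kz[a_2]_z[b_2]_{k-z}\lambda^z\mu^{k-z}.$$
If $(\lambda:\mu)$ is a point at infinity of $C$, then $H(\lambda,\mu)$ vanishes on $C'$. Its leading form in $(b_2,a_2)$ is $(\mu b_2-\lambda a_2)^k$. Hence $C$ and $C'$ each have just one point at infinity, and it is the same for both. Since $H(0,1)=[b_2]_k$, we have $\lambda\ne0$. By the column symmetry, $\mu\ne0$ and $\lambda+\mu\ne0$ also.

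At a general point of $C'$,
$$H(\zeta,1)=[b_2]_k\,{}_2F_1(-k,-a_2;b_2-k+1;-\zeta).$$
As $p>k$, the hypergeometric differential equation shows that its roots other than $0$ and $-1$ are simple. The leading form of the equation of $C$ is a power of a linear form and divides $H$. So $C$ is a line, and likewise $C'$ is a line, parallel to $C$.

Let the functions $\phi_z=[a_1]_z[b_1]_{k-z}$, $0\le z\le k$, span a space of dimension $d$ on $C$, and define $d'$ similarly on $C'$. Formula (1) is a non-degenerate pairing which vanishes on $C\times C'$, so $d+d'\le k+1$.

Exactly $k+1-d$ values of $z$ occur as the least index in a linear relation among the $\phi_z$. Divide such a relation by $[a_1]_z$ and put $a_1=z$. We obtain $[b_1]_{k-z}=0$, so this point of $C$ belongs to $\Delta$. Treating $C'$ in the same way, we find
$$|C\cap\Delta|+|C'\cap\Delta|\ge k+1.\qquad\ldots(7)$$

Since $p>k^2$, points of $\Delta$ which are collinear modulo $p$ are collinear over $\mathbb Q$. If $C$ contains two such points, its primitive integer direction has three non-zero components with sum zero. One component has modulus at least $2$, so $|C\cap\Delta|\le(k+1)/2$. Equality requires that $k$ be odd, that the direction be a permutation of $\pm(1,1,-2)$, and that $C$ pass through the corresponding vertex $(0,0,k-1)$.

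By (7), equality holds for both parallel lines. The same two entries therefore agree in rows 1 and 2, and hence in row 3. This is (b).

*Case 2: rows 1, 2 and columns 1, 2 are free.* Each pair $(a_i,b_j)$ is then algebraically independent on $W$, and only $R_{33}$ can be constant. Implied constants below depend only on $\delta$.

Each map $(a_i,b_j):W\to\mathbb A^2$ has $O(1)$ infinite fibres. Indeed, each remaining coordinate satisfies an irreducible equation with $a_i,b_j$ of degree at most $\delta$. Its coefficients are polynomials in $a_i,b_j$ with no common factor, so they have $O(1)$ common zeros.

By Bertini's theorem, choose an irreducible hyperplane section of $W$ which avoids all the finite fibres of these four maps over $\mathbb F_p^2$, and on which non-constant entries remain non-constant. Let $\Gamma$ be its smooth projective model. The four coordinates are functions of degree at most $\delta$ on $\Gamma$. Let $E$ consist of their poles and of the points at which some $a_i$ and some $b_j$ both lie in $\mathbb F_p$. Then $|E|=O(1)$.

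The terms $t_z$ of (1) satisfy $t_z/t_{z-1}=U(z-1)/V(z)$, where
$$U(z)=(z-k)(z-a_1)(z-a_2),\qquad V(z)=z(z+b_1-k)(z+b_2-k).$$
Since $P_k=0$ on $\Gamma$, we may define
$$\rho_z=\sum_{i\le z}t_i/t_z=-\sum_{i>z}t_i/t_z\qquad(0\le z\le k).\qquad\ldots(8)$$
At a point outside $E$, either neither $a_i$ lies in $\mathbb F_p$ and the first sum is regular, or neither $b_j$ does and the second is regular.

At any point of $\Gamma$, the order of $z-a_i$, or of $z+b_j-k$, is independent of the constant $z$, except for at most one $z$ where it is larger by at most $\delta$. So the order of $t_z/t_{z-1}$ is a constant $\omega$, up to deviations whose moduli sum to at most $4\delta$. Use the second sum in (8) if $\omega\ge0$, and the first if $\omega<0$. This shows that $\rho_z$ has a pole of order at most $4\delta$. Therefore *all the $\rho_z$ lie in one vector space of dimension $\ell=O(1)$.*

Choose points $\gamma_0,\dots,\gamma_\ell$ outside $E$ at which no non-constant entry lies in $\mathbb F_p$. Require also, for $i\ne j$, that the coset $a_1(\gamma_i)+\mathbb F_p$ contain none of the values of $a_1,a_2,-b_1,-b_2$ at $\gamma_j$. Each successive choice excludes only finitely many points. The sequences $u_i(z)=\rho_z(\gamma_i)$ are linearly dependent, and they satisfy
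$$u_i(z)=1+r_i(z)u_i(z-1),\qquad r_i(z)=\frac{V(z)}{U(z-1)}\bigg|_{\gamma_i}.\qquad\ldots(9)$$

Consider relations $\sum_{i\in I}g_i(z)u_i(z)=g(z)$ whose coefficients are rational functions of degree $O(1)$, with each $g_i\ne0$, valid for all but $O(1)$ integers $z\in[0,k]$. The linear dependence is such a relation.

Suppose $I$ contains distinct $i,j$. Substitution of (9), and replacement of $z$ by $z-1$, give two relations among the values at $z-1$. Eliminate $u_j$ between them. The coefficient of $u_i$ can vanish identically only if $r_i/r_j=h(z-1)/h(z)$, where $h=g_i/g_j$. But the orders of $h(z-1)/h(z)$ sum to zero over every coset of $\mathbb F_p$. On the coset of $a_1(\gamma_i)$, by our choices, $r_i/r_j$ has a pole and no zero. Here we use that $a_1$, $a_1+b_1$ and $a_1+b_2$ lie outside $\mathbb F_p$ at $\gamma_i$. So we obtain a shorter, non-empty relation.

After at most $\ell$ steps, some $u_i$ agrees with a rational function of degree $O(1)$ at all but $O(1)$ of these integers. Evaluate $U,V$ at this $\gamma_i$, and write the function as $U(z)x(z)$. For large $k$, (9) gives Gosper's equation as an identity:
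$$U(z)x(z)-V(z)x(z-1)=1.\qquad\ldots(10)$$
We take $n_0$ large enough for this, and larger than the degree of $x$.

Suppose $x$ has a maximal run of poles $\zeta,\zeta+1,\dots,\zeta+l-1$, so that $1\le l<n_0$. Then (10) forces $U(\zeta)=V(\zeta+l)=0$. Hence $l$ equals $-k$, or a value at $\gamma_i$ of one of
$$-a_1,\ -a_2,\ -b_1,\ -b_2,\ 1+R_{13},\ 1+R_{23},\ 1+R_{31},\ 1+R_{32}.$$
The first is impossible since $0<l+k<p$, and the others are not in $\mathbb F_p$.

Thus $x$ is a non-zero polynomial, of degree $d<n_0$. The coefficient of $z^{d+2}$ in (10) gives $a_1+a_2+b_1+b_2=d+k$ at $\gamma_i$, that is, $R_{33}(\gamma_i)=d+1$. By the choice of $\gamma_i$, the entry $R_{33}$ is constant on $W$. This is (a). ∎

## THE NUMBER OF ZEROS

An algebraic set of pure dimension $d$ and degree $\delta$ has at most $\delta(J+1)^d$ integer points with coordinates in $[0,J]$. In characteristic $p$ it has at most $\delta p^d$ points over $\mathbb F_p$. We note also that only $O(D^3J)$ arrays have an entry exceeding $J-D$. Indeed, three numbers below $D$ determine the row and column of that entry, and one further entry determines the array.

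**Proof of Theorems 2 and 3.** The Proposition gives
$$Z_6(J)\ll D^2J^3,\qquad Z_3(J)\ll D^2J^2.$$
Theorem 2 follows on taking $\eta$ small. Baker, Harman and Pintz[22] showed that $[y-y^{0.525},y]$ contains $\gg y^{0.525}/\log y$ primes for every large $y$. So any $\theta\in(0.525,1)$ is admissible with no large exceptions, and Theorem 3 follows. ∎

**Proof of Theorem 1.** Take $\eta<1/20$ and $\delta_0=\eta^{-2}$. Discard the $O(D^3J)$ arrays with an entry exceeding $J-D$. By the Proposition, for almost all $J$ the remaining zeros lie on surfaces $W$, irreducible over $\mathbb Q$, whose degrees $\delta$ have sum $O(D^2)$.

If $W$ is not geometrically irreducible, its rational points lie in the intersection of two conjugate components. It then contributes $O(\delta^2J)$. We treat the other surfaces according to their degree.

*Surfaces with $\delta>\delta_0$.* Theorem 3 of Binyamini *et al.*[17] states that an irreducible surface of degree $d$ in $\mathbb A^3_{\mathbb Q}$ has
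$$O\bigl(d^2J^{1+1/d}(\log J)^\kappa\bigr)\qquad\ldots(11)$$
integer points of height at most $J$, where $\kappa$ and the implied constant are absolute.

Label the coordinates so that $X_1,X_2$ are algebraically independent on $W$. Let $f_3(X_1,X_2,X_3)$ and $f_4(X_1,X_2,X_4)$ be the irreducible equations of the two corresponding projections. Their degrees are at most $\delta$. Since $W$ is a component of $f_3=f_4=0$, one of them has degree $d\ge\sqrt\delta>1/\eta$. The projection onto that surface has a degree $e$ satisfying $ed\le\delta$.

The points of $W$ with $(\partial f_3/\partial X_3)(\partial f_4/\partial X_4)=0$ lie on a curve of degree at most $2\delta^2$. Elsewhere the projection is étale, so it is at most $e$-to-one. By (11), $W$ contributes $O(\delta^2J^{1+2\eta})$. The surfaces considered so far thus contribute $O(D^4J^{1+2\eta})$ in all.

*Surfaces with $\delta\le\delta_0$.* By Lemma 5 with $m=1$, for almost all $J$ there is a prime $p=J+1-k$ with $K_3<k\le D$. For large $J$ we have $p>k^2$ and $k>n_0(\delta_0)$. All our arrays have entries below $p$, so reduction modulo $p$ is injective on them. By Lemma 1 the zeros reduce into $X_k$.

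The closure of $W$ in $\mathbb P^4_{\mathbb Z}$ is integral and flat over $\mathbb Z$. Its fibre over $\overline{\mathbb F}_p$ is therefore a union of irreducible surfaces $W'$ of total degree at most $\delta_0$. If $W'\not\subset X_k$, then $W'\cap X_k$ has $O(kp)$ points over $\mathbb F_p$. Summed over all $W$, such components contribute $O(D^3J)$.

If $W'\subset X_k$, apply Lemma 7. Alternative (c) cannot hold for any of our arrays, since their entries are below $p$ and their line sum exceeds $k-1$. In case (b), $J=p+k-1$ is odd and the zero is trivial. In case (a), the zero has degree at most $n_0$.

*Zeros of degree $n\le n_0$.* Move the least entry to position $(3,3)$. Since $P_0=1$, we have $n\ge1$. By (1), the equation $P_n=0$ forces both $a_1$ and $a_2$ to divide the non-zero integer $[b_1]_n[b_2]_n$. The divisor bound shows that there are $O(N^{2+\eta})$ such zeros with $J\le2N$. Hence for almost all $J$ there are at most $J^{1+2\eta}$.

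Altogether $Z_3(J)\ll J^{1+4\theta+18\eta}$ for almost all $J$. The upper bound follows on taking $\eta$ small.

For the lower bound we use the four-parameter solution of degree one[3,4]. Almost all $J$ admit a factorization $J+1=AB$ with $A,B\ge3$. For integers $0<x<A$ and $0<y<B$, the array
$$\begin{pmatrix}xy&x(B-y)&(A-x)B-1\\(A-x)y&(A-x)(B-y)&xB-1\\A(B-y)-1&Ay-1&1\end{pmatrix}$$
has line sum $J$ and satisfies $P_1=0$. These arrays are distinct, and they have no two equal rows or columns unless $2x=A$ or $2y=B$. Hence
$$Z_3(J)\ge(A-2)(B-2)\ge(J+1)/9.\qquad∎$$

In conclusion, symmetry accounts for all but a vanishing proportion of the zeros of the 3-j coefficient for almost all odd $J$. Under the Riemann hypothesis, and again for almost all $J$, the non-trivial zeros of all degrees together outnumber those of degree one by at most a factor $J^{o(1)}$. For the exceptional $J$ we have only Theorem 3, so we do not obtain the corresponding statements for the total count over $J\le N$. The exponents for the 6-j coefficient are not claimed to be sharp.

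## REFERENCES

1. T. Regge, *Nuovo Cim.* **10** (1958), 544.
2. R. W. Donley, Partitions for semi-magic squares of size three, arXiv:1911.00977.
3. K. Srinivasa Rao and V. Rajeswari, *Indian J. pure appl. Math.* **20** (1989), 1230.
4. S. Brudno, *J. Math. Phys.* **26** (1985), 434.
5. J. D. Louck and P. R. Stein, *J. Math. Phys.* **28** (1987), 2812.
6. J. Raynal, J. Van der Jeugt, K. Srinivasa Rao and V. Rajeswari, *J. Phys. A* **26** (1993), 2607.
7. T. A. Heim, J. Hinze and A. R. P. Rau, *J. Phys. A* **42** (2009), 175203.
8. M. N. Huxley, *Invent. Math.* **15** (1972), 164.
9. C. Jia, *Acta Arith.* **76** (1996), 21.
10. R. Li, Primes in almost all short intervals, arXiv:2407.05651.
11. A. Selberg, *Arch. Math. Naturvid.* **47** (1943), 87.
12. On Goldbach numbers in short intervals, arXiv:2612.46954.
13. J. von zur Gathen and J. R. Roche, *Combinatorica* **17** (1997), 345.
14. D. Coppersmith, *J. Cryptology* **10** (1997), 233.
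15. V. Guruswami, A. Sahai and M. Sudan, *Proc. 41st IEEE Symp. on Foundations of Computer Science* (2000), 159.
16. M. N. Walsh, *Geom. Funct. Anal.* **24** (2014), 959.
17. G. Binyamini, R. Cluckers and F. Kato, *Proc. London Math. Soc.* **130** (2025), e70016.
18. R. W. Gosper, *Proc. Natl. Acad. Sci. USA* **75** (1978), 40.
19. G. E. Andrews, R. Askey and R. Roy, *Special Functions*, Cambridge University Press, 1999.
20. D. G. Glynn, *SIAM J. Discrete Math.* **24** (2010), 394.
21. I. M. Vinogradov, *The Method of Trigonometrical Sums in the Theory of Numbers*, Interscience, London, 1954.
22. R. C. Baker, G. Harman and J. Pintz, *Proc. London Math. Soc.* **83** (2001), 532.
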